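# A Minimax Optimal Private Two-Sample Test with No Trusted Entity

Claude

*Autonomous unpublished manuscript*

## Abstract

Raj, Law, Sejdinovic and Park proposed private kernel two-sample tests for two settings. In one, a trusted curator sees both samples. In the other, each sample stays with its owner, who publishes noisy feature means. We ask how much power must be lost in the second setting, and whether it matters that the features are random.

For discrete distributions and Hölder densities we find the minimax separation rates up to constants. They can be polynomially slower than with a curator. One noisy release of at most $\lceil n\epsilon^2\rceil$ shared random features attains them, and no amount of interaction between the owners improves on it. Without shared randomness the rates can be polynomially slower again, and we find these too. For separation in maximum mean discrepancy, by contrast, a single shared random feature attains the curator's rate for every bounded kernel. Our tests satisfy pure differential privacy and have exact finite-sample level. The matching lower bounds allow $\delta\le\epsilon/n$.

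## 1 Introduction

Two laboratories may wish to know whether their measurements follow the same distribution, although neither may show its records to anyone. *Differential privacy* [2] limits what they can publish. Kernel two-sample tests [3, 4] are a natural fit, because they use each sample only through averages of features.

Raj et al. [1] made such tests private in a *trusted-curator* setting and in a *no-trusted-entity* setting. In the latter, the two owners agree on test locations and each releases a perturbed mean and covariance. This version generally had less power in their experiments. It is natural to ask whether the loss comes from that particular test or from the setting itself.

With a curator, optimal rates are now known for maximum mean discrepancy (MMD) [5], discrete distributions [6] and Hölder densities [7]. Without one, the closest work is by Canonne and Sun [8]. Their shuffle protocols can be run by two owners, and give our discrete upper bounds up to factors logarithmic in $1/\delta$. The underlying idea of compressing the domain at random appears in [9, 10].

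Lower bounds of a similar form are known in pan-private and federated models [9, 11]. They concern a *known* null distribution, so they do not transfer: if the null were known, one owner could act as the curator. Two-party privacy has been studied for inner products [12] and for the compatibility of labelled datasets [13]. Two-party distribution testing has been studied under communication and cryptographic constraints [14]. We are not aware of a published lower bound for our problem beyond those that already hold with a curator.

In this paper we determine the rates. The table gives the optimal number of records per owner for detecting a small $\ell_1$ distance $\rho$ on $K$ symbols.

| Setting | Sample size, up to constants |
|---|---|
| Trusted curator [6] | $\frac{\sqrt K}{\rho^2}+\frac{K^{2/3}}{\rho^{4/3}}+\frac{\sqrt K}{\rho\sqrt\epsilon}+\frac{K^{1/3}}{\rho^{4/3}\epsilon^{2/3}}+\frac1{\rho\epsilon}$ |
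| Two owners with a shared seed, with or without interaction (Theorem 3.2) | $\frac{\sqrt K}{\rho^2}+\frac{K^{2/3}}{\rho^{4/3}\epsilon^{2/3}}+\frac{\sqrt K}{\rho\epsilon}$ |
| Two owners, one release each, no seed (Theorem 4.1) | $\frac{\sqrt K}{\rho^2}+\frac{K^{3/4}}{\rho\epsilon}$ |

Sec. 2 defines the settings. Secs. 3 and 4 give the tests and their rates, and Sec. 5 develops the lower bounds. Longer proofs are in the Appendix.

## 2 Background

**Feature-based tests.** We observe independent i.i.d. samples $X=(x_i)_{i=1}^n$ from $P$ and $Y=(y_i)_{i=1}^n$ from $Q$, and test $\mathbf H_0:P=Q$. A feature-based test compares the two sample means of a map $z$ into $\mathbb R^J$. For a kernel $k$, the MMD is the RKHS norm of $\int k(x,\cdot)\,d(P-Q)(x)$. We take kernels to be measurable, with separable RKHS and $k(x,x)\le1$.

**Differential privacy.** An output $\Pi$ is $(\epsilon,\delta)$-DP if
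$$\Pr(\Pi\in E\mid\mathcal D)\le e^\epsilon\Pr(\Pi\in E\mid\mathcal D')+\delta$$
for every event $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record. We place no computational limit on the adversary, so cryptographic simulation of a curator is excluded. Throughout,
$$1/n\le\epsilon\le1,\qquad 0\le\delta\le\epsilon/n .$$

**Privacy settings.** A tester sees an $(\epsilon,\delta)$-DP transcript $\Pi$, valued in a standard Borel space, and rejects with probability $\phi(\Pi)$. In the **trusted-curator (TC)** setting, $\Pi$ is any randomized function of $(X,Y)$. We distinguish three versions of the no-trusted-entity setting. Each owner always has private randomness.

- **Seedless.** The owners independently release one message each. This covers any test whose features are fixed in advance.
- **Shared-seed.** The messages may also depend on a public random seed, which is part of $\Pi$. This covers randomly drawn test locations.
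- **Interactive.** The owners have a seed and exchange any finite number of public messages. Each message depends on its sender's data and on the transcript so far.

**Separation radius.** Fix error levels $\alpha,\beta>0$ with $\Delta:=1-\alpha-\beta>0$. Given a class of distributions and a distance, the *radius* of a setting is the infimum of those $\rho$ for which some test has

- Type I error at most $\alpha$ for all $P=Q$ in the class, and
- power at least $1-\beta$ for all pairs in the class at distance at least $\rho$.

For $s>0$ and $L>1$, the Hölder class $\mathcal F(s,L)$ consists of the densities on $[0,1]^D$ whose derivatives of orders $0,\dots,\ell:=\lceil s\rceil-1$ are bounded by $L$, with those of order $\ell$ being $(s-\ell)$-Hölder with constant $L$.

Unspecified constants depend only on $\alpha,\beta$ and, where relevant, on $s,D,L$ or the kernel. We write
$$r_{\rm sh}(K)=\frac{\sqrt K}{n}+\frac{K}{n^{3/2}\epsilon}+\frac{K}{n^2\epsilon^2},\qquad r_0(K)=\frac{\sqrt K}{n}+\frac{K^{3/2}}{n^2\epsilon^2}.$$

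## 3 Shared-seed setting

### 3.1 Perturbing feature means and variances

Suppose the data lie in $[K]$, after binning if necessary. Fix $J\le K$ and a partition of $[K]$ into groups $G_1,\dots,G_J$, each of size at most $2K/J$. The seed supplies independent weights $\omega_x$, uniform on $[-1,1]$. Put
$$z(x)=\omega_x\mathbf e_j\quad\text{for }x\in G_j .$$
Up to scale, these are random features for the kernel $\mathbf 1\{x=y\}$.

Let $N=\lceil\log_2(1/\alpha)\rceil$. Each owner forms disjoint blocks $0,1,\dots,2N$ of $m=\lfloor n/(2N+1)\rfloor$ records. The first owner releases the $J$ group frequencies $\tilde\nu^x$ of block $0$ and the feature mean $\tilde w^x_b$ of every block $b\ge1$. Independent Laplace noise of scale $2/(m\epsilon)$ is added to each released coordinate. The second owner does the same.

The tester computes
$$\tilde\Sigma=\operatorname{diag}\big((\tilde\nu^x+\tilde\nu^y)_+\big),\qquad\gamma=\frac1{m\epsilon^2},\qquad Z_b=\tilde w^x_b-\tilde w^y_b,$$
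$$T_b=Z_{2b-1}^\top(\tilde\Sigma+\gamma I)^{-1}Z_{2b},$$
and rejects if $T_1,\dots,T_N$ are all positive. This is a split-sample form of the regularized statistic in [1]. Splitting removes the need to approximate the null distribution.

**Theorem 3.1.** *Let $n\ge2N+1$. Use either the random weights above, or $J=K$ and $\omega\equiv1$. The release is $(\epsilon,0)$-DP for every value of the seed. If $P=Q$, the test rejects with probability exactly $2^{-N}\le\alpha$. Its power is at least $1-\beta$ whenever*
$$\|P-Q\|_1^2\ \ge\ C\Big(\frac K{n\sqrt J}+\frac{K\sqrt J}{n^2\epsilon^2}\Big).\tag{1}$$
*If all atoms of $P$ and $Q$ have mass at most $L/K$, the left side may be replaced by $K\|P-Q\|_2^2$.*

The proof is in Appendix A.

### 3.2 Optimal rates

With $J=\min(K,\lceil n\epsilon^2\rceil)$ features, the right side of (1) is $O(r_{\rm sh}(K))$. No protocol does better.

**Theorem 3.2.** *The following hold in both the shared-seed and the interactive setting.*

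*(a) For distributions on $[K]$, $K\ge3$, the squared $\ell_1$ radius is of order $\min\{1,r_{\rm sh}(K)\}$.*

*(b) For $\mathcal F(s,L)$ and $1\le p\le2$, the $L_p$ radius is of order*
$$n^{-\frac{2s}{4s+D}}+(n^{3/2}\epsilon)^{-\frac{s}{2s+D}}+(n\epsilon)^{-\frac{2s}{2s+D}} .$$

The proof is completed in Appendix D. For comparison, Kim [7, Theorem 1] shows that the TC radius in $L_1$, with $\delta=0$, is of order
$$n^{-\frac{2s}{4s+D}}+(n\sqrt\epsilon)^{-\frac{2s}{2s+D}}+(n^{3/2}\epsilon)^{-\frac{2s}{4s+D}}+(n\epsilon)^{-1}.$$
At constant $\epsilon$, a curator therefore attains the non-private rate. Two owners attain it if and only if $D\le4s$.

### 3.3 Separation in MMD

The answer changes if alternatives are measured in the kernel's own metric.

**Theorem 3.3.** *For every kernel $k$ and $t\in(0,1)$ there is a random function $f$ with values in $[-1,1]$ such that, for all $P,Q$,*
$$\Pr\Big(\Big|\int f\,d(P-Q)\Big|\ge c_t\,\mathrm{MMD}(P,Q)\Big)\ge1-t,\tag{2}$$
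*where $c_t>0$ depends only on $t$. Consequently, if $k$ is not constant, the MMD radius over all distributions is of order $n^{-1/2}+(n\epsilon)^{-1}$ in the shared-seed, interactive and TC settings alike.*

The TC rate is due to Kim and Schrab [5]. Inequality (2) is a small-ball form of the theorems of Grothendieck and Maurey on operators from $\ell_1$ to Hilbert space [20, 21]. Appendix E gives a direct proof, adapted from the classical truncation proof of Grothendieck's inequality.

## 4 Seedless setting

With $J=K$ and $\omega\equiv1$, the test of Sec. 3.1 needs no seed. It places one test location in every cell, and this is optimal among seedless protocols.

**Theorem 4.1.** *The following hold in the seedless setting.*

*(a) For distributions on $[K]$, $K\ge3$, the squared $\ell_1$ radius is of order $\min\{1,r_0(K)\}$.*

*(b) For $\mathcal F(s,L)$ and $1\le p\le2$, the $L_p$ radius is of order*
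$$n^{-\frac{2s}{4s+D}}+(n\epsilon)^{-\frac{4s}{4s+3D}}.$$

The proof is completed in Appendix D. As an example, take Lipschitz densities in dimension $10$ and $\epsilon=1$. The $L_1$ radius is $n^{-1/7}$ with a curator, $n^{-1/8}$ with a seed or with interaction, and $n^{-2/17}$ with neither.

The seed is also needed in Theorem 3.3.

**Proposition 4.2.** *Let $k$ be a Gaussian kernel on $\mathbb R^D$ and let $\delta=0$. For no $n$ does a seedless test of level $\alpha$ have power $1-\beta$ against all pairs with $\mathrm{MMD}\ge1$.*

The proof is in Appendix E.

## 5 Analysis of lower bounds

The lower bounds must exploit the composite null. We draw each owner's distribution from the same prior under both hypotheses. The two draws are equal under the null and independent under the alternative, so neither sample alone carries any evidence.

We use a smooth version of Paninski's family [18]. Fix $0<a\le1/2$ and an integer $d$ with
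$$1\le d\le d_*:=\min(n^{3/2}\epsilon,\ n^2\epsilon^2).$$
Let $h=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Then $|h|\le1$ and $|h'|\le1$. For $g\in\mathbb R^d$, define a distribution on $2d+1$ symbols by
$$P_g(0)=\frac12,\qquad P_g(j,\pm)=\frac{1\pm a\,h(g_j)}{4d}\quad(j\in[d]).$$

Put $c_1=\Delta/(2e)$. Call $g,g'$ *far* if $\sum_j|h(g_j)-h(g'_j)|\ge c_1d$, or equivalently if $\|P_g-P_{g'}\|_1\ge c_1a/2$. When $g'$ is standard Gaussian, $(h(g'_j))_j$ is uniform on $[-1,1]^d$. The volume of the $\ell_1$ ball then gives, for each fixed $g$,
$$\Pr(g'\text{ is not far from }g)\le\frac{(c_1d)^d}{d!}\le(\Delta/2)^d.\tag{3}$$

Let $F(g,g')$ be the rejection probability under $(P_g,P_{g'})$. Call a test *successful* if $F(g,g)\le\alpha$ for all $g$ and $F(g,g')\ge\alpha+\Delta$ for all far pairs.

The first owner's score vector $S$ has coordinates
$$S_j=\sum_{i=1}^n\zeta_j(x_i),\qquad \zeta_j=\partial_{g_j}\log P_g .$$
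Each $\zeta_j$ is centred under $P_g$, bounded by $2a$, and supported on the two symbols $(j,\pm)$. With $\lambda=n/d$, it follows that
$$\mathbb ES_iS_j=0\ \ (i\ne j),\qquad \mathbb ES_j^2\le\sigma^2:=2a^2\lambda,\qquad \mathbb ES_j^4\le12a^4(\lambda+\lambda^2).\tag{4}$$
Define $S'$ in the same way from $Y$ and $g'$.

Privacy enters only through the next lemma, a coordinatewise version of the score attack [19]. It is proved in Appendix B.

**Lemma 5.1.** *Let $X\sim P_g^n$ and let $\Pi$ be an $(\epsilon,\delta)$-DP function of $X$. For each $j$,*
$$\mathbb E\big(\mathbb E[S_j\mid\Pi,(S_l)_{l\ne j}]\big)^2\le\eta:=18a^2\lambda^2\epsilon^2 .$$

By Jensen's inequality, the same bound holds under any coarser conditioning.

### 5.1 Interactive setting

On a finite data domain, the density of a transcript factors as $w_1(\pi,X)\,w_2(\pi,Y)$, where each factor collects one owner's messages. Independent samples therefore remain independent given $\Pi$. A curator's output need not have this property.

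The next lemma turns this property into a bound on what $\Pi$ reveals about $\langle S,S'\rangle$. It conditions the two vectors in opposite orders. We borrow that device from mutual-information arguments such as those in [15].

**Lemma 5.2.** *Let $S,S'$ be independent bounded random vectors in $\mathbb R^d$ with $\mathbb ES_iS_j=0$ for $i\ne j$. Suppose they are also independent given $\Pi$. Put $u_j=\mathbb E[S_j\mid\Pi,S_{<j}]$ and $v_j=\mathbb E[S'_j\mid\Pi,S'_{>j}]$. Then*
$$\mathbb E\big(\mathbb E[\langle S,S'\rangle\mid\Pi]\big)^2\le\sum_j\mathbb E\big[u_j^2S_j'^2+S_j^2v_j^2\big].$$

*Proof.* Write $\mathbb E_\Pi$ for expectation given $\Pi$. Put $W=\langle S,S'\rangle$ and $\xi_j=(S_j-u_j)(S'_j-v_j)$.

Given $\Pi$, the residual $S_j-u_j$ is a function of $S_{\le j}$ that is orthogonal to all functions of $S_{<j}$. The same holds for $S'_j-v_j$ in the reverse order. By conditional independence, $1,\xi_1,\dots,\xi_d$ are orthogonal under $\mathbb E_\Pi$. Moreover,
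$$\mathbb E_\Pi[S_iS'_i\,\xi_j]=\mathbb E_\Pi[S_i(S_j-u_j)]\;\mathbb E_\Pi[S'_i(S'_j-v_j)].$$
The first factor vanishes for $i<j$ and the second for $i>j$. For $i=j$ the product equals $\mathbb E_\Pi\xi_j^2$. Hence $\mathbb E_\Pi[W\xi_j]=\mathbb E_\Pi\xi_j^2$, and Bessel's inequality gives
$$(\mathbb E_\Pi W)^2\le\mathbb E_\Pi W^2-\sum_j\mathbb E_\Pi\xi_j^2 .$$
Using conditional independence again,
$$\mathbb E_\Pi\xi_j^2=\mathbb E_\Pi[S_j^2-u_j^2]\;\mathbb E_\Pi[S_j'^2-v_j^2]\ \ge\ \mathbb E_\Pi\big[S_j^2S_j'^2-u_j^2S_j'^2-S_j^2v_j^2\big].$$
Take expectations and use $\mathbb EW^2=\sum_j\mathbb E[S_j^2S_j'^2]$. ∎

**Theorem 5.3.** *If an interactive test is successful, then $d\eta\ge\Delta/2$ and $a^2\ge\Delta\,r_{\rm sh}(d)/108$.*

*Proof.* Fix $g,g'$, so that $X$ and $Y$ are independent. The function $F$ is a polynomial in the $h(g_j)$ and $h(g'_j)$. Differentiating gives
$$H(g,g'):=\sum_j\partial_{g_j}\partial_{g'_j}F(g,g')=\mathbb E[\phi(\Pi)W],\qquad W=\langle S,S'\rangle .$$
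Thus $|H|\le\mathbb E|\mathbb E_\Pi W|$.

By conditional independence, $u_j=\mathbb E[S_j\mid\Pi,S_{<j},Y]$. For each fixed value of $Y$, the transcript is a private function of $X$. Lemma 5.1 therefore gives $\mathbb E[u_j^2\mid Y]\le\eta$, and symmetrically $\mathbb E[v_j^2\mid X]\le\eta$. We obtain three bounds.

- By (4), $|H|\le(\mathbb EW^2)^{1/2}\le\sqrt d\,\sigma^2$.
- By Lemma 5.2, $|H|\le(2d\eta\sigma^2)^{1/2}$.
- We have $\mathbb E_\Pi W=\sum_j\mathbb E_\Pi u_j\,\mathbb E_\Pi v_j$, so Cauchy–Schwarz gives $|H|\le d\eta$.

Substituting the values of $\sigma^2$ and $\eta$,
$$\sup|H|\le18a^2\min\Big\{\frac n{\sqrt d},\ \frac{n^{3/2}\epsilon}d,\ \frac{n^2\epsilon^2}d\Big\}\le\frac{54a^2}{r_{\rm sh}(d)}.$$

Now let $\mathbb E_t$ average over jointly Gaussian standard vectors $g,g'$ with $\operatorname{Cov}(g,g')=tI$. Gaussian integration by parts gives $\frac{d}{dt}\mathbb E_tF=\mathbb E_tH$. Success and (3) give $\mathbb E_1F\le\alpha$ and $\mathbb E_0F\ge\alpha+\Delta/2$. Hence $\sup|H|\ge\Delta/2$, which proves both claims. ∎

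### 5.2 Seedless setting

**Theorem 5.4.** *If a seedless test is successful, then $a^2\gtrsim r_0(d)$.*

Each message carries at most $d\eta$ nats of information about $g$. We show that $O(d\eta)$ independent copies of one message would locate $g$ within a set of Gaussian measure $2^{-d}$. This forces $(d\eta)^2\gtrsim d$.

The argument follows Babai and Kimmel's lower bound for the equality function [16]; see [17] for an information-cost version. The proof is in Appendix C.

## 6 Conclusion

For alternatives separated in total variation, the loss of power without a curator belongs to the setting itself. Shared random features reduce the loss as far as is possible, and interaction adds only a constant factor. For alternatives separated in MMD, one shared random feature removes the loss up to a constant.

We have treated equal sample sizes and known smoothness, and have not optimized constants or run experiments. Very unequal samples, adaptation to $s$, and the seedless MMD radius for $\delta>0$ are not settled here.

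## References

1. A. Raj, H. C. L. Law, D. Sejdinovic, M. Park. A differentially private kernel two-sample test. arXiv:1808.00380.
2. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
3. A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. JMLR, 2012.
4. K. Chwialkowski, A. Ramdas, D. Sejdinovic, A. Gretton. Fast two-sample testing with analytic representations of probability measures. NIPS, 2015.
5. I. Kim, A. Schrab. Differentially private permutation tests. arXiv:2310.19043.
6. H. Zhang. Statistical inference in the differential privacy model. arXiv:2108.05000.
7. I. Kim. Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974.
8. C. Canonne, Y. Sun. Private distribution testing with heterogeneous constraints: your epsilon might not be mine. arXiv:2309.06068.
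9. K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. COLT, 2020.
10. J. Acharya, C. Canonne, Y. Han, Z. Sun, H. Tyagi. Domain compression and its application to randomness-optimal distributed goodness-of-fit. COLT, 2020.
11. T. T. Cai, A. Chakraborty, L. Vuursteen. Federated nonparametric hypothesis testing with differential privacy constraints. arXiv:2406.06749.
12. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.
13. M. Haghifam, K. K. Patel, A. Blum, G. Fanti, J. Ziani. Should we combine our data? arXiv:2611.03599.
14. A. Andoni, T. Malkin, N. Shekel Nosatzki. Two party distribution testing: communication and security. arXiv:1811.04065.
15. U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
16. L. Babai, P. Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. CCC, 1997.
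17. A. Chakrabarti, Y. Shi, A. Wirth, A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. FOCS, 2001.
18. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.
19. T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
20. B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. Astérisque 11, 1974.
21. G. Pisier. Grothendieck's theorem, past and present. Bull. AMS, 2012.
22. K. Ball. Cube slicing in $\mathbb R^n$. Proc. AMS, 1986.
23. L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.
24. E. Arias-Castro, B. Pelletier, V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. J. Nonparametr. Stat., 2018.

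# Appendix

## A Proof of Theorem 3.1

**Privacy and level.** One record affects one block, and changes that block's average by at most $2/m$ in $\ell_1$. The Laplace mechanism therefore gives $(\epsilon,0)$-DP.

Under $P=Q$, condition on $\omega$ and $\tilde\Sigma$. The $Z_b$ are then independent and symmetric, and they have densities. So the signs of the $T_b$ are independent fair coins.

**The estimated variances.** Put $\nu_j=P(G_j)+Q(G_j)$ and $\tilde\nu=\tilde\nu^x+\tilde\nu^y$. Let $\tau_j=\nu_j+\gamma$ and $\tilde\tau_j=(\tilde\nu_j)_++\gamma$. Note that $1/m\le\gamma\le\tau_j$ and $|\tilde\tau_j-\tau_j|\le|\tilde\nu_j-\nu_j|$.

The error $\tilde\nu_j-\nu_j$ is a sum of independent centred terms. Their variances sum to at most
$$\nu_j/m+16/(m\epsilon)^2\le16\tau_j/m .$$
Their fourth moments sum to at most $\nu_j/m^3+768/(m\epsilon)^4\lesssim\tau_j^2/m^2$. Hence $\mathbb E(\tilde\nu_j-\nu_j)^4\lesssim\gamma^2\tau_j^2$, and
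$$\mathbb E\tilde\tau_j\le5\tau_j,\qquad\mathbb E\Big(\frac{\tau_j}{\tilde\tau_j}\Big)^2\le4+\frac{\tau_j^2}{\gamma^2}\Pr\Big(|\tilde\nu_j-\nu_j|>\frac{\tau_j}2\Big)\lesssim1.\tag{5}$$

**Conditional moments.** Given $\omega$ and $\tilde\Sigma$, let $\mu$ and $\Gamma$ be the mean and covariance of $(\tilde\Sigma+\gamma I)^{-1/2}Z_b$. Since $z(x)z(x)^\top$ is diagonal,
$$\Gamma\preceq\frac{16}m\operatorname{diag}(\tau_j/\tilde\tau_j).$$
The mean satisfies
$$\|\mu\|^2=\sum_j\frac{\bar w_j^2}{\tilde\tau_j},\qquad\bar w_j=\sum_{x\in G_j}\omega_x\big(P(x)-Q(x)\big).$$
The statistic $T_b$ has conditional mean $\|\mu\|^2$ and variance $2\mu^\top\Gamma\mu+\|\Gamma\|_F^2$. By Chebyshev's inequality, the conditional Type II error is at most
$$N(2\kappa+\kappa^2),\qquad\kappa=\|\Gamma\|_F/\|\mu\|^2.\tag{6}$$

**Bounding $\kappa$.** Let $t=\beta/14$. By (5) and Markov's inequality, $\|\Gamma\|_F\lesssim\sqrt J/m$ with probability at least $1-t$.

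Put $V_j=\sum_{x\in G_j}(P(x)-Q(x))^2$ and $\chi=\sum_jV_j/\tau_j$. Ball's theorem [22] states that every hyperplane section of a cube of side one has volume at most $\sqrt2$. It gives $\Pr(\bar w_j^2<t^2V_j)\le\sqrt2\,t$. In the seedless version we simply have $\bar w_j^2=V_j$.

Call $j$ bad if $\bar w_j^2<t^2V_j$ or $\tilde\tau_j>5\tau_j/t$. Each $j$ is bad with probability at most $3t$. So with probability at least $1-6t$, the bad indices contribute at most half of $\chi$. In that case $\|\mu\|^2\ge t^3\chi/10$.

Thus $\kappa\lesssim\sqrt J/(m\chi)$ with probability at least $1-\beta/2$. By (6), the power is at least $1-\beta$ once
$$\chi\ge C\sqrt J/m.\tag{7}$$

**The two distances.** By Cauchy–Schwarz, applied twice,
$$\|P-Q\|_1^2\le\frac{2K}J\Big(\sum_j\sqrt{V_j}\Big)^2\le\frac{2K}J\,\chi\sum_j\tau_j=\frac{2K}J(2+J\gamma)\chi .$$
If all atoms have mass at most $L/K$, then $\tau_j\le(4L+J\gamma)/J$, and so
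$$K\|P-Q\|_2^2\le\frac KJ(4L+J\gamma)\chi .$$
In either case (1) implies (7), because $m\asymp n$. ∎

## B Proof of Lemma 5.1

Form $R$ from $X$ by replacing every record in $\{0,(j,+),(j,-)\}$ with a star. Every $S_l$ with $l\ne j$ is a function of $R$. By Jensen's inequality it suffices to bound $\mathbb Eu^2$, where $u=\mathbb E[S_j\mid\Pi,R]$.

Condition on $R$. The starred records are independent, and each equals $(j,\pm)$ with probability $(1\pm ah(g_j))/(2d+2)$. Let $w$ be the conditional density of $\Pi$. For a starred index $i$, let $w_i^\pm$ be the density given also that $x_i=(j,\pm)$. Bayes' rule gives
$$u=\frac{a\,h'(g_j)}{2d+2}\sum_{i\text{ starred}}\frac{w_i^+(\Pi)-w_i^-(\Pi)}{w(\Pi)}.$$

The datasets underlying $w_i^\pm$ and $w$ can be coupled so that they differ only in record $i$. By privacy, the function
$$\varrho_i^\pm=(w_i^\pm-e^\epsilon w)_++(e^{-\epsilon}w-w_i^\pm)_+$$
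has integral at most $2\delta$. Since $\epsilon\le1$, we also have $|w_i^\pm-w|\le2\epsilon w+\varrho_i^\pm$.

It follows that $U=(|u|-2a\lambda\epsilon)_+$ satisfies $\mathbb EU\le2a\lambda\delta$. Also $\mathbb EU^4\le\mathbb Eu^4\le\mathbb ES_j^4$. By Hölder's inequality and (4),
$$(\mathbb EU^2)^3\le(\mathbb EU)^2\,\mathbb EU^4\le48a^6\delta^2(\lambda^3+\lambda^4).$$

The assumption $d\le d_*$ means that $\lambda\epsilon^2\ge\max(\epsilon/\sqrt n,\,1/n)$. So both $\lambda^3\epsilon^6$ and $\lambda^2\epsilon^6$ are at least $\epsilon^2/n^2$, which is at least $\delta^2$. Therefore $(\mathbb EU^2)^3\le96(a\lambda\epsilon)^6$, and $\mathbb EU^2\le5(a\lambda\epsilon)^2$. Finally,
$$\mathbb Eu^2\le2(2a\lambda\epsilon)^2+2\,\mathbb EU^2\le18(a\lambda\epsilon)^2.\qquad∎$$

## C Proof of Theorem 5.4

Let $g$ be standard Gaussian. Let $\mathsf A_g$ and $\mathsf B_g$ be the laws of the two messages when the sender's data come from $P_g$. Let $\bar{\mathsf A}$ and $\bar{\mathsf B}$ be their averages over $g$. Put $\iota=d\eta$. Theorem 5.3 gives $\iota\ge\Delta/2$.

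**Information in one message.** For smooth positive $f$, the Gaussian logarithmic Sobolev inequality [23] states that
$$\mathbb E[f\log f]-\mathbb Ef\,\log\mathbb Ef\le\tfrac12\mathbb E\big[\|\nabla f\|^2/f\big].$$
Apply it to the density of $\mathsf A_g$ at a fixed message, viewed as a function of $g$. This function is either identically zero or positive everywhere. Its logarithmic gradient is the conditional mean of $S$ given the message. Integrating over messages and using Lemma 5.1 gives the first bound below, and the second is symmetric:
$$\mathbb E\,\mathrm{KL}(\mathsf A_g\|\bar{\mathsf A})\le\iota,\qquad\mathbb E\,\mathrm{KL}(\mathsf B_g\|\bar{\mathsf B})\le\iota.\tag{8}$$
In particular, the set $\mathcal G=\{g':\mathrm{KL}(\mathsf B_{g'}\|\bar{\mathsf B})\le4\iota\}$ has Gaussian measure at least $3/4$.

**Locating $g$.** Let $M=\lceil9(4\iota+\log12)/\Delta^2\rceil$. Given $g$, draw $A_1,\dots,A_M$ independently from $\mathsf A_g$. Define
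$$\hat\phi(b)=\frac1M\sum_i\phi(A_i,b),\qquad\mathcal E(b)=\hat\phi(b)-\int\phi(\cdot,b)\,d\mathsf A_g,\qquad\hat F(g')=\int\hat\phi\,d\mathsf B_{g'} .$$

Hoeffding's bound $\Pr(|\mathcal E(b)|>u)\le2e^{-2Mu^2}$ implies $\mathbb Ee^{M\mathcal E(b)^2}\le3$ for each $b$. So with probability at least $3/4$ we have $\int e^{M\mathcal E^2}d\bar{\mathsf B}\le12$.

Because there is no seed, $F(g,g')=\iint\phi\,d\mathsf A_g\,d\mathsf B_{g'}$. On the event just described, Jensen's inequality and the Donsker–Varadhan inequality give, for all $g'\in\mathcal G$ at once,
$$M\big(\hat F(g')-F(g,g')\big)^2\le\int M\mathcal E^2\,d\mathsf B_{g'}\le\mathrm{KL}(\mathsf B_{g'}\|\bar{\mathsf B})+\log\int e^{M\mathcal E^2}d\bar{\mathsf B}\le4\iota+\log12 .$$
Thus $|\hat F(g')-F(g,g')|\le\Delta/3$ throughout $\mathcal G$.

The set $\mathcal C=\{g'\in\mathcal G:\hat F(g')\le\alpha+\Delta/2\}$ depends only on $A_1,\dots,A_M$. With probability at least $1/2$, it contains $g$ and contains no point far from $g$. By (3), its Gaussian measure is then at most $2^{-d}$.

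**Counting information.** Consider the event that $g\in\mathcal C$ and $\mathcal C$ has measure at most $2^{-d}$. It has probability at least $1/2$. If $g$ were independent of the $A_i$, it would have probability at most $2^{-d}$. Data processing gives the first inequality below. The second follows from (8) and the independence of the $A_i$ given $g$:
$$\Big(\frac d2-1\Big)\log2\le I(g;A_1,\dots,A_M)\le M\iota .$$
Since $\iota\ge\Delta/2$, this yields $d\lesssim\iota^2$. Substituting $\iota=18a^2n^2\epsilon^2/d$ gives $a^2\gtrsim d^{3/2}/(n\epsilon)^2$. Theorem 5.3 supplies the other term, $a^2\gtrsim\sqrt d/n$. ∎

## D Proofs of Theorems 3.2 and 4.1

Write $r$ for $r_{\rm sh}$ or $r_0$, according to the setting. On $[1,\infty)$ we have $r_{\rm sh}\le\frac32r_0$, so $r(d_*)\ge2/3$ in both cases. Solving $\rho^2=r(\rho^{-D/s})$ one term at a time gives the rates stated in the two parts (b).

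**Upper bounds.** If $n<2N+1$, all the claimed rates are of constant order and the upper bounds are trivial. Otherwise, the parts (a) follow from Theorem 3.1, with $J=\min(K,\lceil n\epsilon^2\rceil)$ or $J=K$.

For the parts (b), bin the cube into $K=q^D$ equal cells, where $q$ is a multiple of $\ell+1$. Let $\mathcal W$ denote averaging over cells, and let $f$ be the difference of the two densities. We use the standard estimate (cf. [24])
$$\|\mathcal Wf\|_2\ge c\|f\|_2-Cq^{-s}.\tag{9}$$

To prove it, group the cells into cubes of $(\ell+1)^D$ cells each. On one such cube, $\mathcal W$ is injective on polynomials of degree at most $\ell$ in each variable. In one dimension this holds because $\ell+1$ vanishing cell integrals force $\ell+1$ zeros, and the general case is a tensor product.

By finite dimensionality and scaling, $\|\mathcal Wf_0\|_2\ge c\|f_0\|_2$ for the piecewise Taylor polynomial $f_0$ of $f$ on these cubes. Since $\|f-f_0\|_\infty\lesssim q^{-s}$ and $\mathcal W$ is a contraction, (9) follows.

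Now suppose $\|f\|_p\ge\rho$. Then $\|f\|_2\ge\rho$ and $\rho\le L$. Choose $q\asymp\rho^{-1/s}$ so that (9) gives $\|\mathcal Wf\|_2\ge c\rho/2$. The binned distributions have atoms of mass at most $L/K$, and $K\|P-Q\|_2^2=\|\mathcal Wf\|_2^2$. Theorem 3.1 therefore applies once $\rho^2\ge C\,r(\rho^{-D/s})$.

**Discrete lower bounds.** Suppose a test achieves separation $\rho\le c_1/4$; otherwise there is nothing to prove. Take $a=2\rho/c_1$ and $d=\lfloor\min\{(K-1)/2,\ d_*\}\rfloor$. The test is then successful in the sense of Sec. 5. Theorem 5.3 or 5.4 gives
$$\rho^2\gtrsim r(d)\gtrsim\min\{1,r(K)\}.$$

**Hölder lower bounds.** Divide $[0,\frac12]\times[0,1]^{D-1}$ into $d=q^D$ congruent boxes. Fix a smooth nonzero $\psi$ with compact support in $(0,1)^D$, satisfying $|\psi|\le1$ and $\int\psi=0$. Let $\psi_j$ be its affine copy on box $j$.

Each owner can map the symbol $(j,\pm)$ to a random point with density $2d(1\pm\psi_j)$ on box $j$, and map the symbol $0$ to a uniform point in the other half of the cube. Doing this independently for each record preserves both privacy and the setting. It sends $P_g$ to the density
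$$p_g=1+a\sum_jh(g_j)\psi_j,\qquad\text{with}\qquad\|p_g-p_{g'}\|_1=\|\psi\|_1\,\|P_g-P_{g'}\|_1 .$$
There is a constant $c_0\in(0,\frac12]$ such that $p_g\in\mathcal F(s,L)$ whenever $aq^s\le c_0$.

Suppose a test achieves $L_p$ separation $\rho$, and put $a=2\rho/(c_1\|\psi\|_1)$. If $a>c_0$, then $\rho\gtrsim1$ and we are done. Otherwise let $q$ be the largest integer with $aq^s\le c_0$ and $q^D\le d_*$. Then $d\asymp\min(\rho^{-D/s},d_*)$.

Since $\|\cdot\|_p\ge\|\cdot\|_1$, the induced discrete test is successful. Hence
$$\rho^2\gtrsim r(d)\gtrsim\min\{1,r(\rho^{-D/s})\},$$
which gives the stated rates. ∎

## E Proofs of Theorem 3.3 and Proposition 4.2

**The random feature.** Let $\xi$ be standard normal. Choose $\Lambda>0$ so that $\theta^2:=\mathbb E(|\xi|-\Lambda)_+^2\le t^3/128$.

Set $k_0=k$. Given $k_i$, let $G_i$ be a centred Gaussian process with covariance $k_i$, independent of the earlier ones. Expanding in a basis of the separable RKHS gives a jointly measurable version. Let $H_i$ be $G_i$ clipped to $[-\Lambda,\Lambda]$, put $R_i=G_i-H_i$, and define
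$$k_{i+1}(x,y)=\theta^{-2}\,\mathbb E[R_i(x)R_i(y)].$$
Since $\operatorname{Var}G_i(x)\le1$, we have $k_{i+1}(x,x)\le1$. This kernel is again measurable, and its features lie in a separable $L_2$ space, so the recursion continues. Finally, put
$$f=\frac1{2\Lambda}\sum_{i\ge0}2^{-i}H_i,\qquad\text{so that }|f|\le1 .$$

Write $\mu(f)=\int f\,d(P-Q)$. Let $m_i\le2$ be the MMD between $P$ and $Q$ under $k_i$. We may assume $m_0>0$. Choose $i$ to maximize $2^{-i}m_i$. Then $2^{-i}m_i\ge m_0$ and $m_{i+1}\le2m_i$. Consequently,
$$\mu(G_i)\sim\mathcal N(0,m_i^2),\qquad\mathbb E\,\mu(R_i)^2=\theta^2m_{i+1}^2\le4\theta^2m_i^2 .$$
For every real $y$, the bound on the Gaussian density and Chebyshev's inequality give
$$\Pr\Big(|\mu(H_i)-y|\le\frac{tm_i}4\Big)\le\Pr\Big(|\mu(G_i)-y|\le\frac{tm_i}2\Big)+\Pr\Big(|\mu(R_i)|>\frac{tm_i}4\Big)\le\frac t2+\frac{64\theta^2}{t^2}\le t .$$
Conditioning on all the other processes proves (2), with $c_t=t/(8\Lambda)$.

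**The MMD radius.** Run the test of Sec. 3.1 with the single feature $z=f$, taking $t=\beta/2$ and $\tilde\Sigma=0$. Privacy and exact level hold as before.

Given $f$, each $Z_b$ has mean $\mu(f)$ and variance at most $2/m+16/(m\epsilon)^2$. Suppose $\mathrm{MMD}\ge C(n^{-1/2}+(n\epsilon)^{-1})$. By (2) and Chebyshev's inequality, all $2N$ of the $Z_b$ have the same sign with probability at least $1-\beta$. The test then rejects.

For the converse, allow a curator. Choose points $x,x'$ with $k(x,\cdot)\ne k(x',\cdot)$. Let $P$ be uniform on them, and obtain $Q$ by moving mass $u\le1/4$ from one to the other. Then $\mathrm{MMD}\asymp u$.

Distinguishing $(P,P)$ from $(P,Q)$ requires $u\gtrsim n^{-1/2}$, by Pinsker's inequality. Changing one record changes a private rejection probability by at most $e^\epsilon-1+\delta\le3\epsilon$. The two datasets can be coupled to differ in $nu$ records on average, so $3\epsilon nu\ge\Delta$ as well. ∎

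**Proof of Proposition 4.2.** Choose points $t_1,t_2,\dots$ so far apart that their point masses have pairwise MMD at least $1$. Let $\mathsf A_i$ and $\mathsf B_i$ be the laws of the messages when all the sender's records equal $t_i$. By group privacy, the densities $a_i=d\mathsf A_i/d\mathsf A_1$ and $b_i=d\mathsf B_i/d\mathsf B_1$ are bounded by $e^{n\epsilon}$.

The integral operator $\Psi:L_2(\mathsf A_1)\to L_2(\mathsf B_1)$ with kernel $\phi$ is Hilbert–Schmidt, hence compact. So there are indices $i\ne j$ with $\|\Psi a_i-\Psi a_j\|_2<\Delta e^{-n\epsilon}$.

The rejection probability for the point masses at $(t_i,t_j)$ is $\langle\Psi a_i,b_j\rangle$. This is less than $\langle\Psi a_j,b_j\rangle+\Delta$, which is at most $\alpha+\Delta=1-\beta$. ∎
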